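\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{pb}{Problem}
\newtheorem{de}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\su{\mathfrak{su}}
\def\SU{\mathrm{SU}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cF{\mathcal{F}}
\def\cU{\mathcal{U}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\tr{\mathrm{tr}}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\spec{\mathrm{spec}\,}
\def\End{\mathrm{End}_{\rho_0}}

\title{Relatively compact gradient trajectories without limit\\ in the control of quantum ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

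\begin{abstract}
We show that the $L^2$ gradient flow used to maximize a quantum observable can have relatively compact trajectories that do not converge, although the cost function is analytic. For every large final time, we construct a controllable system with one field, and an initial state and an observable with simple spectra, for which this happens on a residual subset of an open set of initial controls. These trajectories accumulate on a whole segment of singular controls, and the final state has no limit either. Smooth initial controls in the same open set give convergent trajectories, but an arbitrarily small uniform perturbation brings the limit close to any point of the segment. In a variant with a pure initial state, the segment consists of global maxima. The systems are specially designed and have many levels.
\end{abstract}

\section{Introduction}

Fields that steer atoms, molecules or spins towards a prescribed goal are usually found by numerical optimization, very often by gradient ascent \cite{brif,khaneja}. The yield is bounded and increases during the ascent, so it has a limit. The object one is looking for, however, is the field. This paper asks whether the field has a limit too.

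We use the framework of Long and Rabitz \cite{LR}. A closed $n$-level system is given by $H_0,H_1\in\su(n)$, and a control $u\in\cH:=L^2([0,T],\R)$ produces the propagator
\begin{equation}\label{CSU}
\dot U(t)=(H_0+u(t)H_1)U(t),\qquad U(0)=\mathrm{Id}.
\end{equation}
The system is \emph{controllable in time $T$} if $u\mapsto U(T)$ maps $\cH$ onto $\SU(n)$. Given a density matrix $\rho_0$ and a Hermitian matrix $\theta$, the end-point map and the cost function are
$$\End(u):=U(T)\rho_0U(T)^\dagger,\qquad \cJ(u):=\tr(\End(u)\theta).$$
To maximize $\cJ$, one follows the gradient flow
\begin{equation}\label{flow}
\frac{d\Pi}{ds}(s)=\nabla\cJ(\Pi(s)),\qquad \Pi(0)=u_0\in\cH .
\end{equation}

The main theorem of \cite{LR} asserts that $\Pi(s)$ converges under two assumptions:
\begin{itemize}
\item[({\bf H1})] $\rho_0$ and $\theta$ have simple eigenvalues;
\item[({\bf H2})] no control is singular, i.e., $\End$ is a submersion onto the unitary orbit of $\rho_0$.
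\end{itemize}
Without ({\bf H2}), only convergence to a \emph{set} of critical points is asserted, and the existence of a limit is left open \cite[Prop.~III.4, Rem.~III.1]{LR}. Since $\cH$ is infinite dimensional, one may suspect that compactness is all that is missing. This leads to the following question.

\begin{pb}\label{pb}
Assume that \eqref{CSU} is controllable in time $T$ and that ({\bf H1}) holds. Does every relatively compact trajectory of \eqref{flow} converge?
\end{pb}

There are reasons to expect a positive answer. The function $\cJ$ is analytic, and in finite dimension bounded gradient trajectories of analytic functions converge, by a theorem of \L ojasiewicz \cite{loj}. The answer is therefore positive when the controls are restricted to any finite dimensional subspace. When a multiple of $\Vert u\Vert^2_\cH$ is subtracted from the cost, the infinite dimensional version of this theory \cite{simon} applies. It was used by Baudouin and Salomon for monotonic algorithms in quantum control \cite{BS}, and by Scagliotti for the gradient flow of control-linear systems \cite{scag}. The classical examples of bounded trajectories without limit \cite{PM,baillon,PS} are not analytic. Haraux and Jendoubi \cite{HJ} showed that the \L ojasiewicz \emph{inequality} fails for compact positive quadratic forms, but the descent flows of these forms still converge.

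Singular controls have been studied mostly as possible traps. They can be traps of second or higher order \cite{PT,VP}, and de Fouquieres and Schirmer \cite{FS} gave examples with a negative definite Hessian. Their effect on gradient searches is examined numerically in \cite{wu,riviello,PV}. These works concern the value at which a search stops. We know of no earlier example of a relatively compact trajectory of \eqref{flow} without limit.

We show in this paper that the answer to {\bf Problem \ref{pb}} is negative (Theorem \ref{main}). In our examples there is a bounded invariant open set of controls in which a generic trajectory, in the sense of Baire, is relatively compact and accumulates at every point of a segment of constant controls. This remains true among continuous initial controls. Thus convergence to a set cannot be improved to convergence to a point, even for a generic initial condition and even when compactness is granted. With a pure initial state in place of ({\bf H1}), the same happens while the yield tends to its global maximum (Theorem \ref{main2}). The data are not generic, they depend on $T$, and the number of levels is large, although bounded independently of $T$.

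The construction has two parts. We first study a model functional whose Hessian at the constant control $y$ degenerates at one instant, which moves with $y$. We then show that the derivatives of this model along the whole line of constant controls can be reproduced, up to high order, by a controllable quantum system. Section \ref{sec:prelim} collects the tools. Section \ref{sec:flow} states the main results and analyzes the flow of the model, and Section \ref{sec:real} builds the quantum systems. Section \ref{sec:concl} concludes, and the Appendix proves the estimates on the model.

\section{Preliminary results}\label{sec:prelim}

\subsection{Coefficients of pencils}

Unless stated otherwise, controls are defined on $[0,1]$, $\Vert\cdot\Vert$ is the $L^2$ norm, and a prime on a function of $t$ denotes its derivative. We put $If(t):=\int_0^tf$ and $I^*f(t):=\int_t^1f$. Every control decomposes as
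$$u=y+\xi',\qquad y:=\int_0^1u,\qquad \xi:=I(u-y),$$
with $\xi(0)=\xi(1)=0$ and $\Vert u\Vert^2=y^2+\Vert\xi'\Vert^2$. Integration by parts gives
\begin{equation}\label{interp}
\Vert\xi\Vert_\infty^2\le\Vert\xi\Vert\,\Vert\xi'\Vert,\qquad
\Vert\xi\Vert^2\le\Vert I\xi\Vert\,\Vert\xi'\Vert,\qquad\text{hence}\quad
\Vert\xi\Vert_\infty^8\le\Vert I\xi\Vert^2\Vert\xi'\Vert^6 .
\end{equation}
We call $|y|+\Vert\xi\Vert_\infty$ the \emph{weak norm} of $u$.

\begin{de}
A \emph{pencil} is a family $A(y)=A_0+yA_1$ of complex square matrices. It is \emph{Hermitian} if $A_0$ and $A_1$ are. Its propagator $U_A$ solves $iU_A'=A(u(t))U_A$, $U_A(0)=\mathrm{Id}$. A \emph{coefficient} of $A$ is a function $(t,u)\mapsto\ell(U_A(t))$, where $\ell$ is a linear form. Its value at $t=1$ is a \emph{final coefficient}.
\end{de}

Sums, products and complex conjugates of coefficients are coefficients of $A\oplus B$, $A\otimes1+1\otimes B$ and $-\bar A$ respectively. These operations preserve Hermitian pencils. The primitive $If$ of a coefficient is a coefficient of a block triangular pencil, which is not Hermitian.

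\begin{de}
For smooth functions of $u$, we write $f\equiv\tilde f$ if $f-\tilde f$ and its derivatives of order at most $24$ vanish at every constant control. For functions of $(t,u)$ we require this for each $t$. An equivalence class is called a \emph{jet}.
\end{de}

This relation is compatible with sums, products, conjugation and $I$. The next lemma uses the transformation of Goh \cite{goh}.

\begin{lemma}\label{lem:goh}
Let $f$ be a real-valued final coefficient of a pencil. Then $f$ and $\nabla f$, the latter with values in $W^{1,2}(0,1)$, are bounded and Lipschitz for the weak norm on each ball of that norm. If $f\equiv0$, then $|f|+\Vert\nabla f\Vert_{W^{1,2}}\le C\Vert\xi\Vert_\infty^{24}$ for $|y|\le2$ and $\Vert\xi\Vert_\infty\le1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:goh}]
Write $U_A=e^{-i\xi A_1}V$. Then $iV'=e^{i\xi A_1}A(y)e^{-i\xi A_1}V$. By the Dyson series, $U_A$ and $U_A^{-1}$ are entire functions of $(y,\xi)\in\C\times C([0,1],\C)$, bounded on bounded sets. The same then holds for $f=\ell(U_A(1))$ and for
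$$\nabla f=-i\ell\big(U_A(1)U_A^{-1}A_1U_A\big),\qquad(\nabla f)'=\ell\big(U_A(1)U_A^{-1}[A_0,A_1]U_A\big).$$
The first claim follows from Cauchy's estimates. If $f\equiv0$, these three functions, evaluated at $(y,a\xi)$, are $O(a^{24})$ as $a\to0$. The second claim follows from the Schwarz lemma on the disc $|a|\le1/\Vert\xi\Vert_\infty$.
\end{proof}

Let $\Sigma=(\Sigma(y))_{y\in\R}$ be a family of sets of at most $k$ real numbers. A pencil, of any size, has \emph{type $\Sigma$} if $\prod_{\lambda\in\Sigma(y)}(A(y)-\lambda)=0$ for all real $y$.

\begin{lemma}\label{lem:finite}
The jets of coefficients of pencils of type $\Sigma$ form a vector space whose dimension is bounded in terms of $k$ only. For pencils of a given size, the jet of $\ell(U_A)$ depends polynomially on $(A,\ell)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
The derivative of order $j\le24$ of $U_A(t)$ at the constant control $y$ is an integral of products of $j$ factors $A_1$ and $j+1$ exponentials $e^{-it_lA(y)}$. Each exponential is a polynomial in $A(y)$ of degree less than $k$, whose coefficients depend only on $t_l$ and $\Sigma(y)$. The jet of $\ell(U_A)$ is therefore a fixed linear function of the numbers $\ell(A_{j_1}\cdots A_{j_l})$ with $l<25k$ and $j_1,\dots,j_l\in\{0,1\}$.
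\end{proof}

\subsection{Dilations of a Hermitian pencil}

Let $A$ be a Hermitian pencil of size $N$. A \emph{Gram matrix} of $A$ is a positive semidefinite matrix $\Gamma=(\Gamma_{jk})_{j,k\in\{0,1\}}$, with $N\times N$ blocks, such that $\sum y^{j+k}\Gamma_{jk}=A(y)^2$ for all $y$. Gram matrices form a convex set, which contains $\Gamma_A:=(A_jA_k)$. Write $\Gamma^{1/2}=(B_0\ B_1)$, with $2N\times N$ blocks. The \emph{dilation} of $A$ associated with $\Gamma$ is the traceless Hermitian pencil of size $3N$
\begin{equation}\label{dilation}
\widehat A_\Gamma(y):=\begin{pmatrix}0&B_0^\dagger+yB_1^\dagger\\ B_0+yB_1&0\end{pmatrix}.
\end{equation}
Any other $2N\times N$ matrices with $B_j^\dagger B_k=\Gamma_{jk}$ give a unitarily equivalent pencil. In particular, $\widehat A_{\Gamma_A}$ is unitarily equivalent to $A\oplus(-A)\oplus0$. Since $(B_0+yB_1)^\dagger(B_0+yB_1)=A(y)^2$, all the dilations of $A$ have the same type
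$$\Sigma_A(y):=\{0\}\cup\spec A(y)\cup\spec(-A(y)).$$

Dilations allow us to take primitives without leaving the class of Hermitian pencils, as far as jets are concerned.

\begin{lemma}\label{lem:int}
Let $A$ be a Hermitian pencil with $A(y)^2\ge a(1+y^2)$ for some $a>0$ and all real $y$. If $f$ is a coefficient of $A$, then $If\equiv\tilde f$ for some coefficient $\tilde f$ of a Hermitian pencil of type $\Sigma_A$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:int}]
A Hermitian matrix polynomial which is positive semidefinite on $\R$ has the form $K(y)^\dagger K(y)$ for a matrix polynomial $K$ \cite{yak}. For $A(y)^2-a(1+y^2)$ we necessarily have $K=K_0+yK_1$, and $(K_j^\dagger K_k)+a\,\mathrm{Id}$ is a positive definite Gram matrix of $A$. By convexity, $\Gamma_A$ is a limit of positive definite Gram matrices.

Let $\widetilde A_\Gamma$ be the pencil of the system
\begin{equation}\label{tilde}
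i\psi'=\sum_{j,k}u^j\Gamma_{jk}\chi_k,\qquad i\chi_0'=\psi,\qquad i\chi_1'=u\psi .
\end{equation}
If $\Gamma>0$, it is conjugate to $\widehat A_\Gamma$ by the constant matrix $\mathrm{Id}\oplus\Gamma^{1/2}$. It then has type $\Sigma_A$, and the jets of its coefficients lie in the space of jets that come from Hermitian pencils of type $\Sigma_A$. By Lemma \ref{lem:finite}, both properties pass to the limit $\Gamma=\Gamma_A$.

For $\Gamma=\Gamma_A$, a solution of \eqref{tilde} is $\psi=U_A\psi_0$, $\chi_0=A_0^{-1}\psi_0-iI\psi$, $\chi_1=-iI(u\psi)$, because $A_0\chi_0+A_1\chi_1=\psi$. So the entries of $IU_A$ are coefficients of $\widetilde A_{\Gamma_A}$ up to constants. Constants are coefficients of the zero pencil, which has type $\Sigma_A$.
\end{proof}

\section{Gradient flow near the constant controls}\label{sec:flow}

\subsection{Statement of the main results}

In this paragraph controls are defined on $[0,T]$. Let $\bar u$ be the mean value of $u$, let $\cC$ be the segment of constant controls with values in $[-\pi/2,\pi/2]$, and put
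$$\cU_R:=\{u\in\cH,\ |\bar u|<\pi/2,\ 0<\Vert u-\bar u\Vert_\cH<R\}.$$

\begin{de}\label{de:sweep}
A gradient flow \emph{sweeps} $\cC$ if the following holds for some $R>0$.
\begin{itemize}
\item[(i)] Every solution starting in $\cU_R$ stays in $\cU_R$ for all $s\ge0$. The cost function is constant on $\cC$ and tends to that constant along the solution.
\item[(ii)] For $u_0\in\cU_R\cap W^{1,2}$, the solution converges in $\cH$ to a point $L(u_0)\in\cC$. For every smooth $u_0\in\cU_R$ and every $\varepsilon>0$, the points $L(u)$, with $u\in\cU_R$ smooth and $\Vert u-u_0\Vert_\infty<\varepsilon$, are dense in $\cC$.
\item[(iii)] For $u_0$ in a dense $G_\delta$ subset of $\cU_R$, the trajectory is relatively compact in $\cH$ and its set of limit points is all of $\cC$. The same holds on a dense $G_\delta$ subset of $\cU_R\cap C([0,T])$ equipped with the uniform norm.
\end{itemize}
\end{de}

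\begin{theo}\label{main}
There exist $n_0$ and $T_0$ with the following property. For every $T\ge T_0$, there are $n\le n_0$, a system \eqref{CSU} controllable in every time $\ge T_0$, and $\rho_0,\theta$ satisfying ({\bf H1}), such that all constant controls are critical points of $\cJ$ and the flow \eqref{flow} sweeps $\cC$. The value of $\cJ$ on $\cC$ is not its maximum. Along the trajectories in (iii), the final state $\End(\Pi(s))$ has no limit.
\end{theo}

\begin{theo}\label{main2}
There exist $n_0$ and $T_0$ with the following property. For every $T\ge T_0$, there are $n\le n_0$, a system \eqref{CSU} controllable in every time $\ge T_0$, a pure state $\rho_0$ and an observable $\theta$ of rank at most two, such that all constant controls are global maxima of $\cJ$ and the flow \eqref{flow} sweeps $\cC$.
\end{theo}

\begin{rem}
Under ({\bf H1}), the function $\rho\mapsto\tr(\rho\theta)$ has $n!$ critical points on the orbit of $\rho_0$. In Theorem \ref{main}, $\End$ is analytic and not constant on $\cC$. Hence all but finitely many points of $\cC$ are non-kinematic critical points in the sense of \cite{LR}. These are singular, and so is all of $\cC$, since the singular controls form a closed set. In particular ({\bf H2}) fails.
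\end{rem}

\subsection{A model functional}

We return to the interval $[0,1]$. Let $\sigma(y):=\sigma_1+y\sigma_2$, where $\sigma_1,\sigma_2$ are the first two Pauli matrices. Its eigenvalues are $\pm r$, with $r:=\sqrt{1+y^2}$. Let $(\alpha_\kappa,\beta_\kappa)$ be the first column of $U_{\kappa\sigma}$. For $0<\kappa\le1/4$ we put
$$c(t):=\re\alpha_{5\kappa}(t),\qquad \zeta(t):=\kappa^{-2}\,\im\big(\beta_\kappa(t)\overline{\beta_\kappa(1)}\big),$$
$$\tau(y):=\tfrac12+\tfrac14\sin y,\qquad g(t,y):=\kappa^{-1}\sin(\kappa t)-\tau(y),\qquad m(y):=2-\cos y,$$
and we define
\begin{equation}\label{model}
F(u):=m(y)\int_0^1c\,\big(g^2\zeta^2+2(I\zeta)^2\big)\,dt,\qquad e(u):=\Vert g\xi\Vert^2+2\Vert I\xi\Vert^2 .
\end{equation}
For a constant control, $\beta_\kappa(t)=-i(1+iy)\sin(\kappa rt)/r$, so that $\zeta=0$. Thus $F$ and $\nabla F$ vanish at all constant controls.

For $|y|\le\pi/2$ we have $1\le m\le2$, $|g|\le1$, $0.9\le\partial_tg\le1$ and $e\le3\Vert\xi\Vert^2$. The function $g(\cdot,y)$ has a single zero $t_y\in[1/4,4/5]$, and $dt_y/dy\ge\tau'(y)$.

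\begin{rem}
The following picture motivates \eqref{model}; it is not used in the proofs. For small $\kappa$, $F$ is close to $me$. Add to the control a rapidly oscillating pulse of norm $x$, located at distance $\delta$ from $t_y$. Under gradient descent the pulse is damped through the weight $g^2\approx\delta^2$, and meanwhile it pulls on $y$ through $|\partial_yg^2|\approx\delta$. It therefore displaces $y$ by about $x^2/\delta$. With $x\approx\delta$, about $1/\delta$ pulses move $y$ by a fixed amount, while their total norm is only about $\sqrt\delta$. The factor $m$ confines $y$, the term in $I\zeta$ prevents concentration at $t_y$, and the factor $c$ serves in the next proof.
\end{rem}

\begin{prop}\label{prop:herm}
The function $F$ is a final coefficient of a pencil. Moreover, $F\equiv f$ for a final coefficient $f$ of a Hermitian pencil.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:herm}]
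The functions $e^{\pm iy}$ and $e^{ij\kappa t}$ come from scalar Hermitian pencils. Expanding \eqref{model}, we see that $F$ is a polynomial in $e^{\pm iy}$, $\beta_\kappa(1)$, $\bar\beta_\kappa(1)$ and the integrals
$$\int_0^1c\,e^{ij\kappa t}\,b_1b_2,\qquad\int_0^1c\,(Ib_1)(Ib_2),\qquad |j|\le2,\quad b_1,b_2\in\{\beta_\kappa,\bar\beta_\kappa\}.$$
This proves the first claim. By Lemma \ref{lem:int}, $Ib_1$ and $Ib_2$ have the jets of coefficients of Hermitian pencils with spectrum in $\{0,\pm\kappa r\}$. So each integrand has the jet of a coefficient of a Hermitian pencil with eigenvalues of the form $\kappa(\pm5r+lr+j)$, $|l|,|j|\le2$. These have modulus at least $\kappa r$, and Lemma \ref{lem:int} applies again.
\end{proof}

\begin{de}
A \emph{flat perturbation} is a smooth real function $P$ on some $\cU_R$ such that $\nabla P$ is locally Lipschitz from the weak norm to $W^{1,2}$, and $|P|+\Vert\nabla P\Vert_{W^{1,2}}\le C\Vert\xi\Vert_\infty^8$. We extend it by $0$ to $\cC$.
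\end{de}

For $\cF=F+P$, we put $E:=-(\nabla\cF)'$. The derivative of $\cF$ with respect to $\xi$ in a direction $\phi\in W_0^{1,2}$ is then $\int E\phi$. All that we need about $\cF$ is contained in the next result, which is proved in the Appendix.

\begin{prop}\label{prop:est}
There is $\kappa>0$ such that, for every flat perturbation $P$, the following holds on $\cU_R$ for some $R\in(0,1]$.
\begin{itemize}
\item[(a)] $e/2\le\cF\le3e$ and $e\le\int E\xi\le5e$.
\item[(b)] $\big|\partial_y\cF-m'e+2m\tau'\int g\xi^2\big|\le\frac14\big(e+\tau'\int|g|\xi^2\big)$.
\item[(c)] If $w\ge0$ is smooth, $w(0)=w(1)=0$ and $u\in W^{1,2}$, then
$$\int wE\xi''\le-\int w\,(g^2\xi'^2+\xi^2)+C_w\sqrt e\,\Vert\xi\Vert\,\big(1+\Vert\sqrt w\,\xi''\Vert\big).$$
\item[(d)] If $u_j\in\cU_R$, the numbers $d_j\ge\Vert\xi_j\Vert$ are bounded, and $\Vert\nabla\cF(u_j)\Vert/d_j\to0$, then $\xi_j/d_j\to0$ weakly in $L^2$.
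\end{itemize}
\end{prop}

We fix this $\kappa$ from now on. The rest of the section proves the following statement.

\begin{prop}\label{prop:sweep}
For every flat perturbation $P$, the flow $d\Pi/ds=-\nabla\cF(\Pi)$ sweeps $\cC$.
\end{prop}

We write $\cU=\cU_R$, with $R$ given by Proposition \ref{prop:est}. Along a solution,
$$\frac{dy}{ds}=-\partial_y\cF,\qquad\frac{d}{ds}\Vert\xi'\Vert^2=-2\int E\xi .$$

\subsection{Invariance, and convergence for smooth initial controls}

\begin{lemma}\label{lem:inv}
A solution starting in $\cU$ is defined and stays in $\cU$ for all $s\ge0$, and $e$ and $\cF$ tend to $0$ along it. Moreover,
\begin{equation}\label{energy}
-10e\le\frac d{ds}\Vert\xi'\Vert^2\le-2e,
\end{equation}
\begin{equation}\label{barrier}
\frac d{ds}\log\Big(\frac\pi2-|y|\Big)\ge-2\Vert\xi\Vert^2\qquad\text{when }|y|\ge\pi/6 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
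Inequality \eqref{energy} is (a). Since $e\le3\Vert\xi'\Vert^2$, it shows that $\Vert\xi'\Vert$ decreases and cannot reach $0$ in finite time. For $y\ge\pi/6$ we have $m'\ge1/2$, so (b) gives $dy/ds\le5\tau'\Vert\xi\Vert^2\le2(\pi/2-y)\Vert\xi\Vert^2$. The case $y\le-\pi/6$ is symmetric. This proves \eqref{barrier}, so $|y|$ cannot reach $\pi/2$ in finite time. As $\nabla\cF$ is bounded on $\cU$, the solution is global. Finally, $\int_0^\infty e\,ds\le1/2$ by \eqref{energy}, while $\cF$ is nonincreasing and comparable to $e$. Hence both tend to $0$.
\end{proof}

If $u_0\in W^{1,2}$, then $\Pi$ is a $C^1$ curve in $W^{1,2}$, because $\nabla\cF$ is continuous with values in that space. In this case $\partial_s\xi''=E$.

\begin{lemma}\label{lem:weight}
Let $u_0\in\cU\cap W^{1,2}$, let $w$ be as in (c), and put $N_w:=\int w\xi''^2$. Assume that $w+g^2\ge w_0>0$ on $[0,1]$ for all $s\in[S,S')$. Then, with $C$ depending only on $w$ and $w_0$,
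$$\sup_{[S,S')}N_w+\int_S^{S'}\Big(\int wg^2\xi'^2+\Vert\xi\Vert^2\Big)ds\le C\,(1+N_w(S)).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
We have $dN_w/ds=2\int wE\xi''$ and $w_0\Vert\xi\Vert^2\le\int w\xi^2+e$. By (c) and Young's inequality,
$$\frac{dN_w}{ds}+2\int wg^2\xi'^2+w_0\Vert\xi\Vert^2\le Ce\,(1+N_w).$$
Since $\int e\,ds\le1/2$, Gronwall's inequality gives the result.
\end{proof}

We shall use twice the following fact. On a subinterval of $[0,1]$, a set of functions $f$ with $\int\big(t(1-t)f'^2+f^2\big)\le C$ is relatively compact in $L^2$. Indeed, these functions are equicontinuous away from $0$ and $1$, and $f(t)^2\le C'|\log(t(1-t))|$ by the Cauchy--Schwarz inequality.

\begin{coro}\label{coro:smooth}
If $u_0\in\cU\cap W^{1,2}$, then $\int t(1-t)\xi''^2$ stays bounded and $\Pi(s)$ converges in $L^2$ to a constant $L(u_0)\in(-\pi/2,\pi/2)$.
\end{coro}

\begin{proof}[Proof of Corollary \ref{coro:smooth}]
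Since $t_y\in[1/4,4/5]$, Lemma \ref{lem:weight} applies to $w=t(1-t)$ on $[0,\infty)$. The trajectory is therefore relatively compact. Its limit points are constant controls because $e\to0$. The lemma also gives $\int_0^\infty\Vert\xi\Vert^2ds<\infty$. By (b), $|dy/ds|\le C\Vert\xi\Vert^2$, so $y$ converges. By \eqref{barrier}, its limit is not $\pm\pi/2$.
\end{proof}

\subsection{Moving the limit}

We must show that the pull of a pulse on $y$ is not cancelled by the rest of the control. The next inequality serves this purpose. For a finite union $\Omega\subset[0,1]$ of closed intervals, put
$$b_\Omega:=\int_\Omega|g|\xi^2+\Vert I\xi\Vert^2,\qquad D_\Omega:=\int_\Omega t(1-t)g^2\xi'^2+\Vert\xi\Vert^2 .$$

\begin{lemma}\label{lem:ehrling}
For every $\varepsilon>0$, there is $C_{\Omega,\varepsilon}$ such that $b_\Omega\le\varepsilon D_\Omega+C_{\Omega,\varepsilon}\Vert\nabla\cF\Vert^2$ on $\cU$.
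\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ehrling}]
Otherwise there are $u_j\in\cU$ at which $b_\Omega>\varepsilon D_\Omega+j\Vert\nabla\cF\Vert^2$, and we may assume that $y_j$ converges. Put $d_j:=D_\Omega(u_j)^{1/2}$ and $\eta_j:=\xi_j/d_j$. Since $b_\Omega\le2D_\Omega$, (d) shows that $\eta_j\to0$ weakly. Hence $\Vert I\eta_j\Vert\to0$. The functions $g\eta_j$ also tend weakly to $0$, and they are relatively compact in $L^2(\Omega)$ by the fact above. So they tend to $0$ in $L^2(\Omega)$. It follows that $b_\Omega/D_\Omega\to0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:step}
Let $K\subset(-\pi/2,\pi/2)$ be a compact interval. There are $\delta_0,\gamma>0$ with the following property. Let $0<\delta\le\delta_0$, and let $u_0$ be a smooth control such that the closed uniform ball of radius $\sqrt\delta$ around $u_0$ lies in $\cU$ and $y_0:=L(u_0)\in K$. Then, for either sign, there is a smooth $p$ supported in $t_{y_0}\pm[2\delta,3\delta]$ such that
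$$\Vert p\Vert_\infty\le\sqrt\delta,\qquad\gamma\delta\le\pm\big(L(u_0+p)-y_0\big)\le\delta .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Choose $\tau_0>0$ and $\delta_0\le\tau_0/20$ such that $\tau'\ge\tau_0$ within distance $\delta_0$ of $K$. Let $\Delta:=t_{y_0}\pm[\delta,4\delta]\subset(0,1)$, and let $\Omega$ be the closure of $[0,1]\setminus\Delta$.

\emph{Step 1: the speed of $y$.} If $|y-y_0|\le\delta$, then $\delta/2\le\pm g\le5\delta$ on $\Delta$. Put $X:=\int_\Delta|g|\xi^2$. Since $e-2b_\Omega\le\int_\Delta g^2\xi^2\le e$, we have $(e-2b_\Omega)/(5\delta)\le X\le2e/\delta$. By (b),
$$\pm\frac{dy}{ds}\ge\tau_0X-2e-2b_\Omega,\qquad\Big|\frac{dy}{ds}\Big|\le2X+2e+2b_\Omega .$$
Thus, along any solution and as long as $|y-y_0|\le\delta$,
\begin{equation}\label{speed}
\pm\frac{dy}{ds}\ge\frac{\tau_0}{10\delta}\,e-C_\delta b_\Omega,\qquad\Big|\frac{dy}{ds}\Big|\le\frac5\delta\,e+2b_\Omega .
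\end{equation}

\emph{Step 2: the pulse is inactive on bounded intervals of $s$.} Fix $\varphi\in C_c^\infty(2,3)$ with $|\varphi|\le1$ and $\int\varphi^2=1/5$, and put
$$p_j(t):=\sqrt\delta\,\varphi\big(\pm(t-t_{y_0})/\delta\big)\sin(jt).$$
Then $p_j\to0$ weakly, $\Vert Ip_j\Vert_\infty\to0$ and $\Vert p_j\Vert^2\to\delta^2/10$. Let $\Pi$ and $\Pi_j=y_j+\xi_j'$ be the solutions starting from $u_0$ and $u_0+p_j$, and put $v_j:=\Pi_j-\Pi-p_j$. Fix $S$. The map $\nabla\cF$ is Lipschitz for the weak norm near the compact set $\Pi([0,S])$. Hence, on $[0,S]$ and as long as the right-hand side is small,
$$\Vert dv_j/ds\Vert_{W^{1,2}}\le C_S\big(\Vert v_j\Vert+\Vert Ip_j\Vert_\infty\big).$$
Since $v_j(0)=0$, Gronwall's inequality gives $v_j(S)\to0$ in $W^{1,2}$.

We write $o(1)$ for a quantity $q(S,j)$ such that $\lim_{S\to\infty}\limsup_{j\to\infty}|q(S,j)|=0$. Since $\Pi(S)\to y_0$, we have shown that
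\begin{equation}\label{atS}
y_j(S)=y_0+o(1),\qquad\cF(\Pi_j(S))=o(1),\qquad\Vert\xi_j'(S)\Vert^2=\delta^2/10+o(1).
\end{equation}

\emph{Step 3: the contribution of $\Omega$ is negligible.} Let $S_j\le\infty$ be the first time after $S$ at which $|y_j-y_0|=\delta$. Choose a smooth $w$ with $0\le w\le t(1-t)$, equal to $t(1-t)$ on $\Omega$ and to $0$ on $t_{y_0}\pm[2\delta,3\delta]$. For $|y-y_0|\le\delta$, the function $w+g^2$ is bounded below by a positive constant. Since $wp_j'=0$, we have $N_w(\Pi_j(S))\to N_w(\Pi(S))$, and this limit is bounded independently of $S$ by Corollary \ref{coro:smooth}. Lemma \ref{lem:weight} gives $\int_S^{S_j}D_\Omega(\Pi_j)\,ds\le M$ for large $j$, with $M$ independent of $S$ and $j$. By Lemma \ref{lem:ehrling} and the identity $d\cF/ds=-\Vert\nabla\cF\Vert^2$,
$$\int_S^{S_j}b_\Omega(\Pi_j)\,ds\le\varepsilon M+C_{\Omega,\varepsilon}\,\cF(\Pi_j(S))$$
for every $\varepsilon>0$. This integral is therefore $o(1)$.

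\emph{Step 4: conclusion.} The control $u_0+p_j$ is smooth, so $\Vert\xi_j'(s)\Vert\to0$ as $s\to\infty$. By \eqref{energy} and \eqref{atS},
$$\delta^2/100+o(1)\le\int_S^\infty e(\Pi_j)\,ds\le\delta^2/20+o(1).$$
The second inequality in \eqref{speed} now gives $|y_j-y_0|\le\delta/4+o(1)$ on $[S,S_j)$. Hence $S_j=\infty$ when $S$, and then $j$, are large. The first inequality gives $\pm(L(u_0+p_j)-y_0)\ge\tau_0\delta/1000+o(1)$. We take $\gamma:=\tau_0/2000$ and $p:=p_j$ with $j$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sweep}]
Lemma \ref{lem:inv} gives (i) of Definition \ref{de:sweep}, and Corollary \ref{coro:smooth} gives the first part of (ii).

Let $u_0\in\cU$ be smooth, let $|y_*|<\pi/2$, and let $K$ be the interval with ends $L(u_0)$ and $y_*$. Take $\delta$ small. As long as the current limit is at distance more than $\delta$ from $y_*$, we add a pulse given by Lemma \ref{lem:step}, with the sign pointing towards $y_*$. The limit stays in $K$ and advances by at least $\gamma\delta$ at each step, so the process stops. The point $t_y$ moves monotonically, by at least $\tau_0\gamma\delta$ at each step. Hence each $t$ belongs to the supports of at most $1+1/(\tau_0\gamma)$ pulses, and every partial sum of the pulses has uniform norm at most $C_K\sqrt\delta$. Since $\cU$ is open, the lemma does apply at each step if $\delta$ is small enough. We obtain a smooth $u$ with $\Vert u-u_0\Vert_\infty\le C_K\sqrt\delta$ and $|L(u)-y_*|\le\delta$. This proves (ii).

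For rational $y_*\in(-\pi/2,\pi/2)$ and $k\ge1$, consider the set of $u_0\in\cU$ such that $\Vert\Pi(s)-y_*\Vert<1/k$ for some $s>k$. It is open, by continuous dependence on $u_0$. By (ii), it is dense in $\cU$, and its continuous elements are uniformly dense in $\cU\cap C([0,1])$. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$ in both spaces. For $u_0$ in the intersection, every point of $\cC$ is a limit point, and the nonincreasing function $\Vert\xi'(s)\Vert$ tends to $0$. So the trajectory is relatively compact and has no other limit point. This proves (iii).
\end{proof}

\section{Realization by a controllable system}\label{sec:real}

The Hermitian pencil of Proposition \ref{prop:herm} is a direct sum, so it is not controllable. We shall deform it within a family of dilations. This does not change its type, so keeping the jet of $F$ amounts to a bounded number of linear conditions on $\theta$.

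\subsection{Two algebraic lemmas}

The first lemma is a variant of the usual root space criterion for controllability, see \cite{altafini}.

\begin{lemma}\label{lem:lie}
Let $Q\ne0,\mathrm{Id}$ be an orthogonal projector of $\C^N$. For every small enough $\lambda>0$, a Hermitian pencil with $A(y)^2=(1+y^2)(\mathrm{Id}+\lambda Q)$ has a positive definite Gram matrix $\Gamma$ such that the matrices $i\widehat A_\Gamma(y)$ generate $\su(3N)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lie}]
In a generic orthonormal basis, no entry of $Q$ vanishes. In such a basis, let $X:=\mathrm{diag}(x_1,\dots,x_N)$, where $0<x_j<1$ and $1,x_1,\dots,x_N$ are rationally independent. Put $Y:=\mathrm{Id}+\lambda Q-X$ and
$$B_0:=\begin{pmatrix}X^{1/2}\\ Y^{1/2}\end{pmatrix},\qquad B_1:=\begin{pmatrix}-iX^{1/2}\\ iY^{1/2}\end{pmatrix}.$$
Then $\Gamma:=(B_j^\dagger B_k)$ is a positive definite Gram matrix of $A$. Let $\widehat A_0+y\widehat A_1$ be the pencil \eqref{dilation} built from these blocks. It acts on $V_0\oplus V_+\oplus V_-$, three copies of $\C^N$. The matrix $Z:=(\widehat A_0+i\widehat A_1)/2$ has two nonzero blocks, $X^{1/2}:V_0\to V_+$ and $Y^{1/2}:V_-\to V_0$. It suffices to prove that $Z$ and $Z^\dagger$ generate $\mathfrak{sl}(3N,\C)$.

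The commutator $[Z,Z^\dagger]$ equals $Y-X$ on $V_0$, $X$ on $V_+$ and $-Y$ on $V_-$. Choose an orthonormal eigenbasis in each of these spaces. The $2N^2$ matrix units in the two blocks of $Z$ are eigenvectors of $\mathrm{ad}_{[Z,Z^\dagger]}$. At $\lambda=0$ the eigenvalues are $x_k+2x_j-1$ and $2-2x_j-x_k$. They are distinct, and remain so for small $\lambda$. The Lie algebra therefore contains every matrix unit that occurs in $Z$, and likewise its adjoint.

The $j$-th eigenvector of $Y-X$ has $j$-th component close to $1$, and $k$-th component $\lambda Q_{kj}/(2(x_k-x_j))+O(\lambda^2)$ for $k\ne j$. So, for small $\lambda>0$, $Z$ links every basis vector of $V_0$ to every basis vector of $V_+$. As $Y$ is invertible, every basis vector of $V_-$ is linked to one of $V_0$. The graph of links is connected, and the matrix units of a connected graph generate $\mathfrak{sl}(3N,\C)$.
\end{proof}

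\begin{lemma}\label{lem:simple}
If $n\ge3\nu\ge3$, every affine subspace of real codimension at most $\nu$ in the space of $n\times n$ Hermitian matrices contains a matrix with simple eigenvalues.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:simple}]
Let $\theta$ have the largest number of distinct eigenvalues in the subspace. Suppose that it has an eigenvalue $\lambda$ of multiplicity $k\ge2$, with eigenprojector $Q$. For $X$ in the direction $V$ of the subspace and $a$ small, this eigenvalue does not split in $\theta+aX$. By perturbation theory at first and second order, $QXQ$ and $QXGXQ$ are multiples of $Q$, where $G$ is the inverse of $\lambda-\theta$ on $\ker Q$, extended by zero.

The first condition forces $\nu\ge k^2-1$. Let $v_1,v_2$ be orthonormal vectors in the range of $Q$. The map $X\mapsto((1-Q)Xv_1,(1-Q)Xv_2)$ sends the Hermitian matrices onto a real space of dimension $4(n-k)$. By the second condition, the nondegenerate quadratic form $(a_1,a_2)\mapsto\re\langle a_1,Ga_2\rangle$ vanishes on the image of $V$. This image has thus dimension at most $2(n-k)$, so $\nu\ge2(n-k)$. We get $n\le\nu/2+\sqrt{\nu+1}<3\nu$, a contradiction.
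\end{proof}

\subsection{Proofs of the main results}

We use the following result of de Fouquieres and Schirmer \cite[Th.~2.1]{FS}: if $H_0,H_1$ generate $\su(n)$, there are $T_c$ and a neighborhood of $(H_0,H_1)$ in which every system is controllable in every time $T>T_c$. As in \cite[Ex.~3.3]{FS}, the dynamics that matters will be carried by level spacings of order $1/T$.

\begin{prop}\label{prop:real}
Let $f$ be a final coefficient of a Hermitian pencil. There are $n_0,T_0$ such that, for every $T\ge T_0$, each of the following statements holds for some traceless Hermitian pencil $A$ of size $n$, $3\le n\le n_0$, with $(-iA_0,-iA_1)$ controllable in every time $\ge T_0$. We write $U:=U_{TA}(1)$.
\begin{itemize}
\item[(i)] There are a density matrix $\rho_0$ and an observable $\theta$ satisfying ({\bf H1}) such that $\tr(U\rho_0U^\dagger\theta)\equiv\mathrm{const}-\re f$, and $U\rho_0U^\dagger$ is not the same for all constant controls.
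\item[(ii)] There are a unit vector $\psi$ and vectors $\phi_1,\phi_2$ such that $|\langle\phi_1,U\psi\rangle|^2+|\langle\phi_2,U\psi\rangle|^2\equiv|f|^2$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:real}]
Taking a direct sum of copies of the pencil, we may write $f=\langle\phi_B,U_B(1)\psi_B\rangle$ with $B$ Hermitian. We also add to $B$ a zero summand, spanned by a unit vector $v$. Then
\begin{equation}\label{ref}
2\,\re f=\tr\big(U_B(1)(\psi_Bv^\dagger+v\psi_B^\dagger)U_B(1)^\dagger(\phi_Bv^\dagger+v\phi_B^\dagger)\big).
\end{equation}

\emph{Step 1: a family of systems.} For $\lambda>0$ and $\varepsilon\ge0$, put
$$\Phi:=\sigma\oplus\sqrt{1+\lambda}\,\sigma,\qquad A^\varepsilon:=\varepsilon B\otimes1+1\otimes\Phi .$$
Let $N$ be the size of $A^\varepsilon$. Let $\cG_{\varepsilon,d}$ be the set of Gram matrices of the direct sum of $d$ copies of $A^\varepsilon$, and let $\widehat A_\Gamma$ denote the corresponding dilations, of size $3Nd$. For fixed $\lambda,\varepsilon,T$, the pencils $T\widehat A_\Gamma$ have a common type, independent of $d$ and $\Gamma$, with at most $2N+1$ elements. The pencils $T[\widehat A_\Gamma,\cdot\,]$ have a common type with at most $(2N+1)^2$ elements. By Lemma \ref{lem:finite}, in both cases the jets of final coefficients lie in a real space of dimension at most $\nu$, where $\nu\ge2$ depends only on $N$.

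\emph{Step 2: controllability.} Put $n_0:=3N\nu^{\nu+1}$. By Lemma \ref{lem:lie}, we can fix $\lambda$ so that, for each $d\le\nu^{\nu+1}$, some positive definite element of $\cG_{0,d}$ gives a system generating $\su(3Nd)$. Adding to it $d$ diagonal copies of $\Gamma_{A^\varepsilon}-\Gamma_{A^0}$, we get a nearby element of $\cG_{\varepsilon,d}$ when $\varepsilon$ is small. By the result quoted above, there is then $T_0$ with the following property. For $\varepsilon\le1/T_0$ and $d\le\nu^{\nu+1}$, the set $\cG_{\varepsilon,d}$ has a nonempty relatively open subset of positive definite matrices whose dilations are controllable in every time $\ge T_0$. We now fix $T\ge T_0$ and $\varepsilon:=1/T$.

\emph{Step 3: one system carries all the jets.} For $\Gamma\in\cG_{\varepsilon,d}$ and $\rho$ Hermitian, let $\Lambda_{\Gamma,\rho}$ be the linear map which sends a Hermitian matrix $\theta$ to the jet of $\tr(U\rho U^\dagger\theta)$, where $U=U_{T\widehat A_\Gamma}(1)$. Let $W_d$ be the sum of the images of all these maps. One of the pencils $T\widehat A_\Gamma$ with $d=1$ has $TA^\varepsilon$ as a summand, and the propagator of $TA^\varepsilon$ is $U_B\otimes U_{T\Phi}$. Tensoring the two matrices in \eqref{ref} with the identity, we see that the jet of $\re f$ belongs to $W_1$.

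A direct sum of Gram matrices is a Gram matrix, and its dilation is the direct sum of the dilations. Hence $W_1\subset W_\nu\subset\dots\subset W_{\nu^{\nu+1}}$. All these spaces have dimension at most $\nu$, so $W_d=W_{d/\nu}$ for some $d\in\{\nu,\dots,\nu^{\nu+1}\}$. The images of $\nu$ suitable maps span $W_{d/\nu}$. The direct sum of the corresponding pairs is a pair $(\Gamma,\rho)$, with $\Gamma\in\cG_{\varepsilon,d}$, such that $\Lambda_{\Gamma,\rho}$ is onto $W_d$.

Thus some minor of $\Lambda_{\Gamma,\rho}$ of order $\dim W_d$ is not identically zero. By Lemma \ref{lem:finite}, this minor is continuous in $(\Gamma,\rho)$, polynomial in $\rho$, and analytic where $\Gamma>0$. The positive definite matrices are dense in $\cG_{\varepsilon,d}$ and form a convex open subset of an affine space. We can therefore choose $\Gamma$ in the open set of Step 2 so that $\Lambda_{\Gamma,\rho}$ is onto $W_d$ for all $\rho$ in a dense open set. Put $A:=\widehat A_\Gamma$. Its size is $n=3Nd\ge3\nu$.

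\emph{Step 4: proof of (i).} The largest eigenvalue of $A(y)$ is continuous and unbounded, so the curve $e^{-iTA(y)}$ in $\SU(n)$ is not constant. It is not constant modulo the finite center either. Hence the matrices $\rho$ for which $e^{-iTA(y)}\rho e^{iTA(y)}$ is constant form a proper subspace. We choose $\rho$ outside this subspace, with simple eigenvalues, and such that $\Lambda_{\Gamma,\rho}$ is onto. The matrices $\theta$ sent to the jet of $-\re f$ form an affine subspace of codimension at most $\nu$. By Lemma \ref{lem:simple}, one of them has simple eigenvalues. Finally, for $a$ large, we put $\rho_0:=(\rho+a\,\mathrm{Id})/(\tr\rho+an)$ and multiply $\theta$ by $\tr\rho+an$. This only adds a constant to the cost.

\emph{Step 5: proof of (ii).} We repeat Step 3 with vectors $\psi,\phi$ in place of $\rho,\theta$, and $\langle\phi,U\psi\rangle$ in place of $\tr(U\rho U^\dagger\theta)$. Let $(a_1,a_2)$ be the first column of $U_{T\sigma}(1)$. The functions $fa_1$ and $fa_2$ are matrix elements of $U_B(1)\otimes U_{T\Phi}(1)$, so their jets belong to $W_1$. We obtain $A$, a unit vector $\psi$, and $\phi_1,\phi_2$ with $\langle\phi_j,U\psi\rangle\equiv fa_j$. Since $|a_1|^2+|a_2|^2=1$, (ii) follows.
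\end{proof}

In both proofs below, we apply Proposition \ref{prop:real} to the function $f\equiv F$ of Proposition \ref{prop:herm}, and we put $H_j:=-iA_j$. The substitution $t\mapsto Tt$ identifies $\cH$ with $L^2(0,1)$ and $U(T)$ with $U_{TA}(1)$. It multiplies the norm by a constant, so it changes the gradient flow only by a constant rescaling of $s$. We may therefore work on $[0,1]$.

\begin{proof}[Proof of Theorem \ref{main}]
Take $\rho_0,\theta$ from Proposition \ref{prop:real}(i). Then $\cJ=\mathrm{const}-F-P$, where $P$ is a real final coefficient with $P\equiv0$. So the constant controls are critical points. By Lemma \ref{lem:goh}, $P$ is a flat perturbation, and by Proposition \ref{prop:sweep} the flow sweeps $\cC$.

By analyticity, $\End$ is not constant on $\cC$. Hence $\End(\Pi(s))$ has no limit when $\Pi$ accumulates on all of $\cC$. Under ({\bf H1}), the maximum of $\tr(\rho\theta)$ on the orbit of $\rho_0$ is attained at a single point, which is reachable. The value of $\cJ$ on $\cC$ is therefore smaller than $\max\cJ$.
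\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
With the vectors of Proposition \ref{prop:real}(ii), put $\rho_0:=\psi\psi^\dagger$ and $\theta:=-\phi_1\phi_1^\dagger-\phi_2\phi_2^\dagger$. Then $\cJ\le0$, and $\cJ=-F^2-P_2$ for a real final coefficient $P_2\equiv0$. So the constant controls are global maxima.

By Proposition \ref{prop:est}(a) with $P=0$ and by \eqref{interp}, we have $F\ge\Vert\xi\Vert_\infty^8$ on $\cU_R$ for small $R$. By Lemma \ref{lem:goh}, $P_2$ and $\nabla P_2$ are $O(\Vert\xi\Vert_\infty^{24})$. After decreasing $R$, the function $\cF:=(F^2+P_2)^{1/2}$ is at least $F/2$ on $\cU_R$. The difference $P:=\cF-F$ satisfies
$$P=\frac{P_2}{\cF+F},\qquad\nabla P=\frac{\nabla P_2-2P\,\nabla F}{2\cF},$$
so it is a flat perturbation, and Proposition \ref{prop:sweep} applies. Since $\nabla\cJ=-2\cF\,\nabla\cF$, and $\cF$ is positive and bounded on $\cU_R$, the flows of $\nabla\cJ$ and $-\nabla\cF$ have the same forward trajectories.
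\end{proof}

\section{Conclusion}\label{sec:concl}

Controllability, simple spectra, analyticity and compactness of the trajectory do not together force the gradient flow \eqref{flow} to converge. In the presence of singular controls, convergence can fail for a generic initial control in an open set, and, for a pure initial state, it can fail while the yield tends to its maximum. Any extension of the pointwise convergence statement of \cite{LR} beyond ({\bf H2}) must therefore restrict the system or the initial control in some other way.

Two questions remain open. The bound $n_0$ given by our proof is very large, and we do not know the smallest number of levels for which the phenomenon occurs. Also, in our examples every smooth initial control in $\cU_R$ gives a convergent trajectory, although the limit is nowhere continuous for the uniform norm. We do not know whether a relatively compact trajectory starting from a smooth control can fail to converge.

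\appendix[Proof of Proposition \ref{prop:est}]

Throughout, $|y|\le\pi/2$, $\Vert\xi'\Vert\le R\le\kappa\le1/4$, and the constants do not depend on $\kappa$. Once $\kappa$ and $P$ are given, \eqref{interp} allows us to choose $R$ so small that
\begin{equation}\label{Psmall}
|P|+\Vert\nabla P\Vert_{W^{1,2}}\le\kappa e .
\end{equation}

\emph{Step 1: the structure of $c$ and $\zeta$.} Write $U_{\kappa\sigma}(t)=e^{-i\kappa\xi(t)\sigma_2}e^{-i\kappa t\sigma(y)}(1+\kappa^2Z(t))$. Then $Z(0)=0$ and
$$iZ'=e^{i\kappa t\sigma(y)}\,\frac{e^{i\kappa\xi\sigma_2}\sigma_1e^{-i\kappa\xi\sigma_2}-\sigma_1}{\kappa}\,e^{-i\kappa t\sigma(y)}(1+\kappa^2Z).$$
Let the real vector $z$ collect the entries of $Z$, those of the same matrix for $5\kappa$, and their derivatives in $y$ at fixed $\xi$. It solves
$$z'=\xi\,h(\kappa,t,y,\xi,z),\qquad z(0)=0,$$
where $h$ is smooth, including at $\kappa=0$, and affine in $z$. In particular $\Vert z\Vert_\infty\le C\Vert\xi\Vert$.

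Put $v(t):=(\xi(t),z(t),z(1))$. A function of the form $f(\kappa,t,y,v(t))$, with $f$ smooth, will be called \emph{local}, and \emph{null} if moreover $f$ vanishes for $v=0$. Subscripts denote partial derivatives of $f$, and $f^0$ denotes its value at $v=0$. Since $\beta_\kappa$ vanishes at $\kappa=0$, the function $\beta_\kappa/\kappa$ is local. At $\kappa=0$ it equals $-i(t+i(ty+\xi))$. So $\zeta$ is local and equals $\xi$ at $\kappa=0$. It is null because it vanishes for constant controls. Therefore
\begin{equation}\label{structure}
c-1,\ \partial_yc=\kappa\cdot(\text{local}),\qquad\zeta-\xi,\ \partial_y\zeta=\kappa\cdot(\text{null}),
\end{equation}
where $\partial_y$ is the total derivative at fixed $\xi$.

We have $\Vert\xi\Vert^2\le R\sqrt e$ by \eqref{interp}. Since $g\ge1/10$ on $[0.9,1]$, the $W^{1,2}$ norm of $I\xi$ on that interval is $O(\sqrt e)$, and so is $I\xi(1)$. Next, $z=I(h^0\xi)+O(\Vert\xi\Vert^2)$ uniformly, and an integration by parts gives $\Vert z\Vert+|z(1)|\le C\sqrt e$. A null function $f$ equals $f_\xi^0\xi+O(\xi^2+|z|+|z(1)|)$. Hence
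\begin{equation}\label{null}
\Vert f\Vert\le C\Vert\xi\Vert,\qquad\Vert gf\Vert+\Vert If\Vert\le C\sqrt e .
\end{equation}

\emph{Step 2: the value and the derivative in $y$.} By \eqref{structure} and \eqref{null}, $F=me+O(\kappa e)$. When we differentiate \eqref{model} in $y$, the factor $m$ contributes $m'e+O(\kappa e)$, and $c$ and $\zeta$ contribute $O(\kappa e)$. The factor $g^2$ contributes
$$-2m\tau'\int cg\zeta^2=-2m\tau'\int g\xi^2+O(\kappa\tau')\Big(\int|g|\xi^2+e\Big).$$
With \eqref{Psmall}, this proves (b) and the first half of (a) for small $\kappa$.

\emph{Step 3: the derivative in $\xi$.} Put $\vartheta:=I\zeta$. For a variation $\phi$ of $\xi$, we have
\begin{equation}\label{variation}
\delta F=\int a_1\,\delta c+a_2\,\delta\zeta,\qquad a_1:=m(g^2\zeta^2+2\vartheta^2),\quad a_2:=2m\big(cg^2\zeta+2I^*(c\vartheta)\big).
\end{equation}
The linearized equation gives $\delta z=I(h^0\phi)+O(\Vert\xi\Vert\,\Vert\phi\Vert)$ uniformly. Hence $\delta c=c_\xi\phi+O(\Vert\phi\Vert)$ uniformly, and, in $L^2$,
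$$\delta\zeta=\zeta_\xi\phi+K\phi+O(\Vert\xi\Vert\,\Vert\phi\Vert),\qquad K\phi:=\zeta_z^0\,I(h^0\phi)+\zeta^0_{z(1)}\,I(h^0\phi)(1).$$
By \eqref{null}, $\Vert a_1\Vert_{L^1}\le Ce$, $\Vert a_2\Vert\le C\sqrt e$ and $\Vert\vartheta^2\Vert\le C\sqrt e\,\Vert\xi\Vert$. Replacing $\zeta_\xi I^*(c\vartheta)$ by $\zeta_\xi^0I^*(c^0\vartheta)$ also makes an error $O(\sqrt e\,\Vert\xi\Vert)$ in $L^2$. Taking \eqref{Psmall} into account, we obtain
\begin{equation}\label{E}
E=g^2q+\mu+E_1,\qquad\Vert E_1\Vert\le C\sqrt e\,\Vert\xi\Vert,
\end{equation}
where
$$q:=m\zeta^2c_\xi+2mc\,\zeta\zeta_\xi=2m\xi+\kappa\cdot(\text{null}),$$
$$\mu:=4m\zeta_\xi^0\,I^*(c^0\vartheta)+\Big(I^*(a_2\zeta_z^0)+\int a_2\zeta^0_{z(1)}\Big)h^0 .$$
The functions $\zeta_\xi^0-1$, $\zeta^0_z$ and $\zeta^0_{z(1)}$ are $\kappa$ times smooth functions. Differentiating $\mu$ once, we get $\Vert\mu\Vert_{W^{1,2}}\le C\sqrt e$ and
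\begin{equation}\label{mu}
\mu'=-4mb\,\vartheta+\kappa g^2f_1+\mu_1,\qquad|\mu(1)|+\Vert\mu_1\Vert_{W^{1,2}}\le C\kappa\sqrt e,
\end{equation}
where $b:=\zeta_\xi^0c^0=1+O(\kappa)$ is smooth and $f_1$ is null.

By \eqref{null} and \eqref{mu}, $\int g^2q\xi=2m\Vert g\xi\Vert^2+O(\kappa e)$ and
$$\int\mu\xi=\mu(1)\,I\xi(1)-\int\mu'I\xi=4m\Vert I\xi\Vert^2+O(\kappa e).$$
Moreover $\int E_1\xi=O(\sqrt e\,\Vert\xi\Vert^2)=O(\kappa e)$. Thus $\int E\xi=2me+O(\kappa e)$, which completes the proof of (a).

\emph{Step 4: proof of (c).} We write $O_w$ for a term bounded by $C_w\sqrt e\,\Vert\xi\Vert$. For a null function $f$, let $\hat f$ be its primitive in the variable $\xi$ which vanishes at $\xi=0$. Then $\hat f=O(|\xi||v|)$ and $\frac d{dt}\hat f=f\xi'+O(|\xi||v|)$. Since $\int|g||\xi||v|\le C\sqrt e\,\Vert\xi\Vert$, for a smooth function $\chi$ we get
\begin{equation}\label{ibp}
\int g\chi f\xi'=-\int g_t\chi\hat f+O\big(\Vert\chi\Vert_{C^1}\sqrt e\,\Vert\xi\Vert\big).
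\end{equation}

The term $\int wE_1\xi''$ is bounded by $C_w\sqrt e\,\Vert\xi\Vert\,\Vert\sqrt w\,\xi''\Vert$. By \eqref{E}, the rest of $\int wE\xi''$ equals $-\int(wg^2q+w\mu)'\xi'$. By \eqref{mu}, there is a null function $f_2$ such that
$$(wg^2q+w\mu)'=wg^2q_\xi\xi'+2wgg_tq+g^2(w'q+wf_2)-4mwb\,\vartheta+(w'\mu+w\mu_1).$$
We multiply each of the five terms by $-\xi'$ and integrate.
\begin{itemize}
\item The first gives at most $-(2m-C\kappa)\int wg^2\xi'^2$.
\item By \eqref{ibp}, the second gives $2\int wg_t^2\hat q+O_w$. Since $\hat q=m\xi^2+O(\kappa|\xi||v|)$ and $\Vert z\Vert+|z(1)|\le C\sqrt e$, this is at most $(2m+C\kappa)\int w\xi^2+O_w$.
\item The third gives $O_w$, by \eqref{ibp} with $\chi=gw'$ and $\chi=gw$.
\item The fourth gives $-4m\int(wb\vartheta)'\xi=-4m\int wb\,\zeta\xi+O_w$, which is at most $-(4m-C\kappa)\int w\xi^2+O_w$.
\item The fifth gives $\int(w'\mu+w\mu_1)'\xi=O_w$.
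\end{itemize}
The constants multiplying $\kappa$ do not depend on $w$. Since $m\ge1$, (c) follows for small $\kappa$.

\emph{Step 5: proof of (d).} By (a), $e(u_j)\le\Vert\nabla\cF(u_j)\Vert\,\Vert\xi_j'\Vert\to0$, so $\xi_j\to0$ uniformly by \eqref{interp}. Consider a subsequence along which $y_j\to y$ and $\xi_j/d_j\to\eta$ weakly. We must show that $\eta=0$.

Put $M\phi:=\zeta_\xi^0\phi+K\phi$. This operator on $L^2$ depends continuously on $y$ and equals $\mathrm{Id}+O(\kappa)$, so it is invertible for small $\kappa$. By Step 1, $\zeta=M\xi+O(\Vert\xi\Vert_\infty\Vert\xi\Vert)$ in $L^2$. Hence $\zeta_j/d_j\to M\eta$ weakly. For fixed $\phi\in W_0^{1,2}$, we have $\delta\zeta_j\to M\phi$ in $L^2$, and $c_j\to c^0$ uniformly. The contributions of $a_1$ and of $P$ to the variation of $\cF$ are $O(e(u_j))=o(d_j)$. Dividing \eqref{variation} by $d_j$ and passing to the limit, we obtain
$$\int c^0\big(g^2\,M\eta\,M\phi+2\,IM\eta\,IM\phi\big)=0 .$$
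By density, this also holds for $\phi=\eta$. Since $c^0>0$, we get $IM\eta=0$, and so $\eta=0$. \hfill$\square$

\end{document}
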